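# The Worst-Case Conservatism of Barrier Certificates for Attack Recovery in Linear Plants with Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Al Maruf, Clark, Mertoguno and Poovendran certify safety under repeated controller takeovers by bounding how fast a barrier function falls during an attack and rises afterwards. We determine, up to absolute constants, the worst-case loss in attack duration when the barrier function, policy and parameters are all chosen optimally. We consider controllable linear plants with $n\ge2$ states, symmetric input bounds and a compact, convex, symmetric safe set, with no limit on the recovery time. If the certificate may enlarge the safe set by a factor $1+\varepsilon$, where $0\le\varepsilon\le1$, the worst-case ratio of tolerable to certifiable duration has order $n\min\{n,1+\ln(1/\varepsilon)\}$. The upper bound is a converse theorem built on an almost causal annihilating filter. The lower bound is attained by stable single-input plants with ellipsoidal safe sets. With a positive budget for the time spent outside the safe set, the ratio is unbounded already for two states.

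## I. Introduction

Cyber-physical systems (CPS) can survive a compromised controller if it is restored before the plant has moved too far. Architectures such as BFT++ [2] rely on this fact. Their central design parameter is the *outage*, the time from an intrusion to the return of trusted control.

Niu et al. [1] give one sufficient condition for a range of these architectures. A barrier function must fall slowly under every input and rise under the trusted policy. When the search for such a certificate fails, there are three possible reasons. The outage may be intolerable, the search may have missed a better function or policy, or no certificate of this form may exist.

In this paper, we quantify the third possibility for controllable linear plants with $n$ states and symmetric convex constraints. We allow every continuously differentiable barrier function, every policy and every finite recovery time. We also let the certified region extend to $1+\varepsilon$ times the safe set, where $\varepsilon\in[0,1]$. Put

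$$\ell=\min\{n,\;2+\lfloor\ln(1/\varepsilon)\rfloor\},\qquad \ell=n\ \text{ if }\varepsilon=0. \tag{1}$$

Our contributions are the following.

- We prove that the certifiable outage is always at least $1/(180\,n\ell)$ times the outage that the best controller tolerates.
- For every $n\ge2$ and $\varepsilon$, we construct a plant with at most $n$ states for which this fraction is at most $2214/(n\ell)$. The worst-case loss therefore has order $n^2$ under strict safety and order $n$ under a fixed positive margin, with a logarithmic law in between.
- We show that no bound in terms of $n$ holds when a positive amount of time may be spent outside the safe set.

Section II discusses earlier work, and Section III formulates the problem. Section IV develops the tools. Section V proves the converse theorem, and Section VI constructs the examples. Section VII concludes.

## II. Related Work

The conditions of [1] were extended to higher relative degree in [3]. Restart-based designs have also been analyzed by reachability [4]. These works provide sufficient conditions. Our lower bound concerns the first-order conditions of [1].

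Converse theorems for ordinary barrier certificates [5]–[7] show that safety, usually with some robustness, implies the existence of a certificate. They do not involve an attack duration. The closest conceptual predecessor is the work of Della Rossa and Tanwani [8]. They show that Lyapunov inequalities which do not involve the flow characterize a form of average dwell-time stability, and they separate this from dwell-time stability by an example. Our Lemma 1 is an observation of the same kind. To our knowledge, the size of the resulting gap for attack recovery has not been determined before.

Our tools come from the theory of exponential sums with $n$ terms. The value of such a sum is controlled by its integral norms, with a better constant at an interior point [9] than at an endpoint [10], [11]. The endpoint case of Lemma 3, and the averaging over step sizes in Lemma 4, follow Kós [10]. We use the polynomials of Lachance, Saff and Varga [12], as in the refinement credited to Denisov in [11]. Reading a two-sided filter from a row of an orthogonal projection is known in estimation under shift invariance; see [13] and its references. We combine that idea with a triangular factorization to make the noncausal coefficients exponentially small. Smoothing a control Lyapunov function by inf-convolution is also standard [14].

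## III. System Model and Problem Formulation

For input vectors, $|\cdot|$ is the maximum norm and $|\cdot|_*$ is its dual. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|w\|_1=\int|w|$ for signals, and $\operatorname{meas}$ for Lebesgue measure. The plant is

$$\dot x_t=Fx_t+Gu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U=[-1,1]^m .$$

**Assumption 1.** The pair $(F,G)$ is controllable. The safe set $\mathcal C$ is compact, convex and symmetric about the origin, and has nonempty interior.

Assumption 1 is in force throughout. As in Theorem 1 of [1], feedback acts in continuous time, and the input during an outage is an arbitrary measurable signal in $\mathcal U$. The outage length $T$ is $N\delta$ in the notation of [1].

**Definition 1 (Tolerable outage).** A number $T>0$ is *tolerable* if there are an initial state, a causal controller and a finite cycle length $A$ with the following property. The state stays in $\mathcal C$ whenever each attack lasts at most $T$ and consecutive attacks start at least $A$ apart. The first attack may start at time zero. The supremum of the tolerable values is $T^*(\mathcal C)$.

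The controller in Definition 1 may have memory and may observe the attacks.

**Definition 2 (Certified outage).** A *certificate for outage $T$* consists of $h\in C^1(\mathbb R^n)$, a policy $\mu:\mathbb R^n\to\mathcal U$, constants $c,\tau>0$ and an extended class $\mathcal K$ function $\alpha$. With $\mathcal D=\{h\ge0\}$ and $\mathcal C_1=\{h\ge c\}\neq\emptyset$, they must satisfy

$$\nabla h(x)^\top(Fx+Gu)\ge-c/T\quad\text{on }\mathcal D\times\mathcal U, \tag{2a}$$

$$\nabla h(x)^\top(Fx+G\mu(x))\ge c/\tau\quad\text{on }\mathcal D\setminus\mathcal C_1, \tag{2b}$$

$$\nabla h(x)^\top(Fx+G\mu(x))\ge-\alpha(h(x)-c)\quad\text{on }\mathcal C_1. \tag{2c}$$

For a compact set $\mathcal S$, let $T_{\rm cert}(\mathcal S)$ be the supremum of the outages that have a certificate with $\mathcal D\subseteq\mathcal S$. Empty suprema are zero.

These are the three differential conditions of [1, Theorem 1], after the parameter $d$ there has been added to $h$ and $c$. We exclude the degenerate choice $c+d=0$. Requiring $\mathcal D\subseteq\mathcal C$ gives the strict safety test of [1, Corollary 1], with a free choice of $h$. Requiring $\mathcal D\subseteq(1+\varepsilon)\mathcal C$ allows excursions of relative depth $\varepsilon$ at no cost.

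**Problem 1.** Determine the order of

$$\Gamma(n,\varepsilon)=\sup\frac{T^*(\mathcal C)}{T_{\rm cert}((1+\varepsilon)\mathcal C)},$$

where the supremum is over all plants with at most $n$ states and all safe sets with $0<T^*(\mathcal C)<\infty$.

## IV. A Framework for Comparing the Two Outages

In this section, we derive one consequence of each definition. We then construct the filter that connects them.

### A. Certificates and Split Attacks

Conditions (2) do not record whether an outage is contiguous. A certificate therefore also covers an adversary who divides the outage into pieces.

**Lemma 1.** *Suppose a certificate for outage $T$ has compact $\mathcal D$, and let $0<T'<T$. There is a smooth policy under which every trajectory from $\mathcal C_1$ stays in $\mathcal D$, for every attack on finitely many intervals of total length at most $T'$.*

*Proof.* Choose $c'\in(cT'/T,c)$. By (2b), each point of the compact set $\{0\le h\le c'\}$ has an input with $\dot h>0$. A partition of unity gives a smooth $\mathcal U$-valued policy with $\dot h>0$ on this set. While the state is in this set, $h$ increases outside the attacks and loses at most $cT'/T<c'$ during them. Hence $h$ cannot pass from $c'$ to $0$. ∎

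### B. Consequences of a Tolerable Outage

Let $\mathcal K\subseteq\mathcal C$ be the set of states from which some input keeps the plant in $\mathcal C$ forever. It is compact, convex and symmetric, and such a trajectory stays in $\mathcal K$. Define

$$\mathcal R(T)=\Big\{\int_0^Te^{Fa}Gu(a)\,da:\ |u|\le1\Big\},\qquad \varphi_p(a)=G^\top e^{F^\top a}p .$$

The support function of the compact convex set $\mathcal R(T)$ is $p\mapsto\int_0^T|\varphi_p|_*$.

**Lemma 2.** *If $0<T<T^*(\mathcal C)$, then $\mathcal R(T)\subseteq\operatorname{int}\mathcal K$, and every eigenvalue of $F$ has real part at most $1/T$.*

*Proof.* Take a tolerable $T'>T$ with initial state $x_0$. A single attack on $[0,T']$ shows that $e^{FT'}x_0+\mathcal R(T')\subseteq\mathcal K$. Symmetry and convexity give $\mathcal R(T')\subseteq\mathcal K$. Now $\mathcal R(T')=\mathcal R(T)+e^{FT}\mathcal R(T'-T)$, and the last set is a neighborhood of zero by controllability. This proves the first claim.

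Let $v\ne0$ satisfy $v^*F=\lambda v^*$, with $\xi=\operatorname{Re}\lambda>0$. Let $g=\max_{\mathcal U}|v^*Gu|>0$ be attained at $u_0$. A bounded trajectory from $x$ satisfies $v^*x=-\int_0^\infty e^{-\lambda t}v^*Gu_t\,dt$. Thus $|v^*x|\le g/\xi$ on $\mathcal K$. Applying this to the points of $\mathcal R(T)$ reached by inputs with values $\pm u_0$ gives, for every $\theta$,

$$\int_0^T\big|\operatorname{Re}(e^{i\theta+\lambda a}v^*Gu_0)\big|\,da\le g/\xi .$$

Averaging over $\theta$ yields $e^{\xi T}\le1+\pi/2<e$. ∎

### C. An Almost Causal Filter

Fix $0<T<T^*(\mathcal C)$ and $\varepsilon\in[0,1]$. With $\ell$ as in (1), set

$$D=n\ell,\qquad b=T/3,\qquad H=b/D,\qquad \gamma=\begin{cases}0,&\ell=n,\\ e^{-\ell},&\ell<n.\end{cases}$$

Then $\gamma\le\min\{\varepsilon,e^{-2}\}$. The next lemma expresses a free response through its past values and a very small multiple of its future values.

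**Lemma 3.** *For $0<\sigma\le H$ there are real coefficients $q_j(\sigma)$, Borel in $\sigma$, such that*

$$I+\sum_{0<|j|\le D}q_j(\sigma)e^{-j\sigma F}=0,\qquad |q_j|\le5\ \ (j>0),\qquad |q_j|\le5\gamma\ \ (j<0). \tag{3}$$

*Proof.* First let $\ell<n$. Consider the sequences in $\mathbb R^D$ that obey the recurrence given by the characteristic polynomial of $e^{\sigma F}$. They form an $n$-dimensional subspace. By the Cayley–Hamilton theorem, it contains each scalar entry of the sequence $(e^{j\sigma F})_{j=1}^D$. Let $\Pi$ be the orthogonal projection onto it. The Cholesky factorization in reverse order gives

$$I-\Pi+\gamma^2\Pi=L^\top L,$$

where $L$ is lower triangular with positive diagonal. We have $\|L\|\le1$, $\|L\Pi\|=\gamma$ and $\det L=\gamma^n=e^{-D}$. Hence $L_{ii}\ge e^{-1}$ for some $i$, and we take the first such index.

The matrix $Z=L(I-\Pi)$ annihilates the subspace, so $\sum_jZ_{ij}e^{j\sigma F}=0$. Its entries satisfy

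$$|Z_{ij}|\le1,\qquad |Z_{ij}|\le\gamma\ \ (j>i),\qquad Z_{ii}\ge e^{-1}-e^{-2}>1/5 .$$

Multiplication by $e^{-i\sigma F}/Z_{ii}$ gives (3). The coefficients are Borel because $\Pi$ and $L$ are continuous in $\sigma$.

Now let $\ell=n$. By [12] (also stated in [11, Section 1]), there is a polynomial $P$ of degree at most $n$ with

$$P(0)=1,\qquad P(1)=0,\qquad \max_{|z|\le1}|P(z)|\le\sec^{n+1}\frac{\pi}{2n+2}.$$

Taking real parts of its coefficients preserves these properties. The inequality $-\ln\cos x\le x^2/(2-x^2)$ for $0\le x\le\pi/4$ gives $|P|^n\le e^{\pi^2/8}$ on the unit disk.

Let $Q(z)=\prod_\lambda P(e^{\lambda\sigma}z)=1+\sum_{j=1}^Dq_jz^j$, where $\lambda$ runs over the eigenvalues of $F$ with multiplicity. This polynomial is real and is divisible by the characteristic polynomial of $e^{-\sigma F}$. Thus $Q(e^{-\sigma F})=0$. By Lemma 2, $|Q|\le e^{\pi^2/8}$ on the circle $|z|=e^{-\sigma/T}$. Cauchy's estimate gives $|q_j|\le e^{\pi^2/8+1/3}<5$. ∎

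**Lemma 4.** *There is a real kernel $\kappa$, supported in $H/2\le|s|\le b$, such that*

$$I+\int_{-b}^b\kappa(s)e^{-Fs}ds=0,\qquad |\kappa(s)|\le\frac{10}{H}\ \ (s>0),\qquad |\kappa(s)|\le\frac{10\gamma}H\ \ (s<0). \tag{4}$$

*Moreover, for all $p$ and $a$, and every measurable $E$ with $\operatorname{meas}E\le H/4$,*

$$|\varphi_p(a)|_*\le\frac{20}{H}\Big(\int_{[a-b,a]\setminus E}|\varphi_p|_*+\gamma\int_a^{a+b}|\varphi_p|_*\Big). \tag{5}$$

*Proof.* For almost every $s>0$,

$$\sum_{j\ge1:\ s/j\in[H/2,H]}\frac1j\le1, \tag{6}$$

since the indices lie between $i=\lceil s/H\rceil$ and $2i-1$. Average (3) over $\sigma\in[H/2,H]$ and substitute $s=j\sigma$. This gives (4) with

$$\kappa(s)=\frac2H\sum_{0<|j|\le D:\ s/j\in[H/2,H]}\frac{q_j(s/j)}{|j|},$$

after a change on a null set.

By (3), $\varphi_p(a)=-\sum_jq_j(\sigma)\varphi_p(a-j\sigma)$. Discard each $\sigma\in[H/2,H]$ for which $a-j\sigma\in E$ for some $1\le j\le D$. By (6), the discarded set has measure at most $\operatorname{meas}E$, so a set of measure at least $H/4$ remains. Take norms, integrate over the remaining set, and use (6) again to obtain (5). ∎

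## V. Analysis of the Certified Outage

In this section, we construct a certificate from a tolerable outage. We first show that a nonsmooth convex function suffices.

**Lemma 5.** *Let $V:\mathbb R^n\to[0,\infty]$ be convex and lower semicontinuous, with $V(0)=0$. Let $S>0$, and suppose $\{V\le S\}$ is a compact subset of an open set $\mathcal O$. Assume that whenever $V(x)\le S$ and $p\in\partial V(x)$,*

$$p^\top Fx+|G^\top p|_*\le\tfrac32,\qquad p^\top Fx\le\tfrac12|G^\top p|_* . \tag{7}$$

*Then every outage $T'\in(0,2S/3)$ has a certificate with $\mathcal D\subseteq\mathcal O$.*

*Proof.* The Gramian $Y=\int_0^1e^{-s}e^{-Fs}GG^\top e^{-F^\top s}ds$ is positive definite. Integrating the derivative of its integrand gives $FY+YF^\top\preceq GG^\top-Y$. For $\theta>0$, the Moreau envelope

$$V_\theta(x)=\min_z\Big\{V(z)+\frac{(x-z)^\top Y^{-1}(x-z)}{2\theta}\Big\}$$

is convex and $C^1$, with minimum $V_\theta(0)=0$. The minimizer $z$ and the gradient $p=\nabla V_\theta(x)$ satisfy

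$$x=z+\theta Yp,\qquad p\in\partial V(z),\qquad V_\theta(x)=V(z)+\tfrac\theta2p^\top Yp .$$

On $\{V_\theta\le S\}$ we therefore have $V(z)\le S$ and $\theta\|p\|=O(\sqrt\theta)$, uniformly.

Fix $\beta\in(0,1/4]$. For small $\theta$, on this set,

$$p^\top F(x-z)\le\tfrac\theta2\big(\|G^\top p\|^2-p^\top Yp\big)\le\beta|G^\top p|_*-\tfrac\theta2p^\top Yp .$$

Adding (7), applied at $z$, gives

$$p^\top Fx+(1-\beta)|G^\top p|_*\le\tfrac32,\qquad p^\top Fx-(1-\beta)|G^\top p|_*\le-\tfrac\theta2p^\top Yp. \tag{8}$$

Define $h(x)=S-V_\theta((1-\beta)x)$. If $\beta$ and then $\theta$ are small, the compact set $\mathcal D$ lies in $\mathcal O$. By (8) at the point $(1-\beta)x$, every input gives $\dot h\ge-3/2$ on $\mathcal D$. Some input gives $\dot h>0$ wherever $0\le h<S$, because the gradient of a convex function vanishes only at its minimizers.

Choose $c\in(3T'/2,S)$. Then (2a) holds for $T'$, and $0\in\mathcal C_1$. A partition of unity gives a smooth policy with $\dot h>0$ on the compact set $\{0\le h\le c\}$, so (2b) holds for large $\tau$. Under this policy, $\dot h$ is positive near $\{h=c\}$ and bounded on $\mathcal C_1$. Hence (2c) holds with a sufficiently steep linear $\alpha$. ∎

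The idea behind our choice of $V$ is to cancel each adversarial deviation with the causal part of $\kappa$. The residual has relative size $\gamma$ and is kept inside a small copy of $\mathcal K$. The value $V(x)$ is the least total deviation that accounts for the state $x$.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in[0,1]$,*

$$T_{\rm cert}((1+\varepsilon)\mathcal C)\ge\frac{T^*(\mathcal C)}{180\,n\ell}.$$

*Proof.* Fix $0<T<T^*(\mathcal C)$, use the notation of Section IV-C, and put $S=H/40$. We define $V$, bound its sublevel set, and then verify (7).

*Step 1: definition of $V$.* For a bounded signal $w:\mathbb R\to\mathbb R^m$ with bounded support, let

$$u_w(t)=w(t)+\int_0^b\kappa(s)w(t-s)\,ds .$$

The state reached at time zero from rest under $u_w$ is

$$X(w)=\int_0^\infty e^{Fa}Gu_w(-a)\,da=\int_0^\infty\Phi(a)Gw(-a)\,da,$$

where $\Phi(a)=e^{Fa}\big(I+\int_0^a\kappa(s)e^{-Fs}ds\big)$. For $a\ge b$, (4) gives $\Phi(a)=-\int_{-b}^0\kappa(s)e^{F(a-s)}ds$. Consequently,

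$$\Phi(a)Gv\in\frac{\gamma|v|}{4S}\,\mathcal R(a+b)\qquad(a\ge b,\ v\in\mathbb R^m). \tag{9}$$

The bound on the causal part of $\kappa$ gives

$$|u_w-w|\le\tfrac14\qquad\text{whenever }\|w\|_1\le S. \tag{10}$$

Let $\mathcal W$ consist of the signals supported in $[-2b,0]$ that satisfy $|w|\le3/2$ almost everywhere and $|u_w|\le1+\gamma/4$ almost everywhere on $[-b,0]$. Define

$$V(x)=\min\Big\{\|w\|_1+r:\ w\in\mathcal W,\ r\ge0,\ x-X(w)\in\frac{\gamma r}{4S}\mathcal K\Big\},$$

with $V(x)=\infty$ if no such pair exists. The set $\mathcal W$ is convex and weakly compact in $L^2$. The map $X$ is linear and weakly continuous, and $\|\cdot\|_1$ is weakly lower semicontinuous. Thus finite minima are attained, $V$ is convex, and its sublevel sets are compact. Also $V(0)=0$.

*Step 2: the sublevel set.* Let $V(x)\le S$, with minimizer $(w,r)$. The set $E=\{a\in[0,2b]:|w(-a)|>1/4\}$ has measure at most $4S<H/4$. By (10) and the definition of $\mathcal W$,

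$$|u_w(-a)|\le\begin{cases}1/2,&a\in[0,2b]\setminus E,\\ 1+\gamma/4,&a\in E\cap[0,b],\\ 1/4+|w(-a)|,&a\in E\cap(b,2b].\end{cases}$$

For every $p$ it follows that

$$p^\top X(w)\le\Big(1+\frac\gamma4\Big)\int_E|\varphi_p|_*+\frac12\int_{[0,2b]\setminus E}|\varphi_p|_*+S\max_{[b,2b]}|\varphi_p|_* .$$

Apply (5) to the last term, noting that $20S/H=1/2$. The result is $p^\top X(w)\le(1+3\gamma/4)\int_0^T|\varphi_p|_*$. Since $r\le S$, Lemma 2 gives

$$\{V\le S\}\subseteq\Big(1+\frac{3\gamma}4\Big)\mathcal R(T)+\frac\gamma4\mathcal K\subseteq\operatorname{int}\big((1+\varepsilon)\mathcal C\big).$$

*Step 3: the differential inequalities.* Keep $x,w,r$ as above, and put $\rho=\gamma r/(4S)\le\gamma/4$. By the definition of $\mathcal K$, there is an input $v(\cdot)$ with $|v|\le\rho$ that keeps the trajectory from $x-X(w)$ in $\rho\mathcal K$.

Take $0<t<H/2$ with $T+t<T^*(\mathcal C)$. We extend $w$ to $(0,t]$. Since $\kappa$ vanishes on $[0,H/2)$, the difference $u_w-w$ on this interval does not depend on the extension. By (10), its norm is at most $1/4$. We use two extensions.

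- *Attack.* Given $u\in\mathcal U$, choose $w$ so that $u_w+v=u$ on $(0,t]$. Then $|u_w|\le1+\gamma/4$ and $|w|\le3/2$ there.
- *Recovery.* Choose $w=0$ on $(0,t]$. Then $|u_w|\le1/4$ and $|u_w+v|\le1/2$ there.

In either case, let $x_t$ be the state reached from $x$ under $u_w+v$. Let $w^t$ be the restriction of $w(t+\cdot)$ to $[-2b,0]$. The causal part of $\kappa$ has length $b$, so $u_{w^t}=u_w(t+\cdot)$ on $[-b,0]$. Hence $w^t\in\mathcal W$. Linearity gives

$$x_t\in X(w^t)+\int_{2b}^{2b+t}\Phi(a)Gw(t-a)\,da+\rho\mathcal K .$$

Let $\Delta=\int_{-2b}^{t-2b}|w|$ be the mass removed by the restriction. By (9) and Lemma 2, the middle term lies in $\frac{\gamma\Delta}{4S}\mathcal K$. Thus $(w^t,r+\Delta)$ is admissible for $x_t$. For $p\in\partial V(x)$ we obtain

$$p^\top(x_t-x)\le V(x_t)-V(x)\le\int_0^t|w| .$$

Divide by $t$ and let $t\downarrow0$. The attack extension gives $p^\top(Fx+Gu)\le3/2$ for every $u\in\mathcal U$. The recovery extension gives $p^\top Fx\le\frac12|G^\top p|_*$. These are the inequalities (7).

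By Lemma 5, every outage below $2S/3=T/(180n\ell)$ has a certificate with $\mathcal D\subseteq(1+\varepsilon)\mathcal C$. Letting $T\uparrow T^*(\mathcal C)$ completes the proof. ∎

## VI. Case Studies

We now construct two families of plants. The first shows that Theorem 1 has the correct order. The second shows that it has no analogue for a positive time budget.

### Scenario I: The depth of excursions is limited

The impulse response below has a delayed rise, a train of narrow peaks and one fast mode. A contiguous attack can exploit either the delayed rise or the fast mode. A split attack exploits both, and spends time only on the peaks and on one short final pulse.

**Theorem 2.** *For every $n\ge2$ and $\varepsilon\in[0,1]$, there are a controllable single-input plant with at most $n$ states and $F$ Hurwitz, and a centered ellipsoid $\mathcal C$, such that the policy $\mu=0$ tolerates outage $1$, while*

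$$T_{\rm cert}((1+\varepsilon)\mathcal C)\le\frac{2214}{n\ell}.$$

*Proof.* We construct the plant, and then examine contiguous and split attacks.

*Step 1: parameters.* Let $k=\lceil\ell/6\rceil$, so that $3k-2\le n-1$. Let $r\ge1$ be the largest integer with $(3k-2)(2r-1)\le n-1$. Put $M=59^{k-1}/k^4\ge1$. Then

$$k^2r\ge n\ell/54,\qquad \varepsilon M\le1/k^2. \tag{11}$$

The first inequality follows from $n\le(3k-2)(2r+1)\le9kr$. The second is immediate if $k=1$ or $\varepsilon=0$. Otherwise it follows from $\ln(1/\varepsilon)\ge\ell-2\ge5(k-1)$.

*Step 2: the envelope.* Let $U_{k-1}$ be the Chebyshev polynomial of the second kind, so that $U_{k-1}(\cos\theta)=\sin k\theta/\sin\theta$. For $a\ge0$, define

$$\psi(a)=\Big(\frac{U_{k-1}(\sqrt a)}{k}\Big)^4\,(ae^{1-a})^{k-1}\,e^{-a/200}.$$

This is a polynomial of degree $3(k-1)$ times a decaying exponential. With $J=[1,1+20/k^2]$, we claim that

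$$\int_0^1\psi\le\frac2{k^2},\qquad 0\le\psi\le M,\qquad \psi\ge0.9\ \text{ on }J. \tag{12}$$

On $[0,1)$, the substitution $a=\cos^2\theta$ gives $\psi(a)\le\min\{1,k^{-4}(1-a)^{-2}\}$. This proves the first claim, and the second on that interval.

The zeros of $U_{k-1}$ are symmetric and lie in $(-1,1)$. Hence $U_{k-1}(x)/x^{k-1}$ is nondecreasing on $[1,\infty)$, with values between $k$ and $2^{k-1}$. For $a\ge1$ this gives

$$(a^3e^{1-a})^{k-1}e^{-a/200}\le\psi(a)\le k^{-4}(16a^3e^{1-a})^{k-1}\le M,$$

where we used $16\cdot27/e^2<59$. If $k\ge2$, then $J\subseteq[1,6]$, where $a^3e^{1-a}\ge1$. For every $k$ we have $e^{-a/200}\ge e^{-21/200}>0.9$ on $J$. This proves (12).

*Step 3: the plant.* The Fejér kernel $\Lambda(\theta)=\sin^2(r\theta/2)/(r\sin^2(\theta/2))$ is nonnegative, has mean one, and has $2r-1$ harmonics. Call $\{\theta:\operatorname{dist}(\theta,2\pi\mathbb Z)\le2\pi/r\}$ its main lobe. The main lobe occupies a fraction at most $2/r$ of each period. The fraction of the mass outside it is zero for $r\le2$, and otherwise is at most

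$$\frac1\pi\int_{2\pi/r}^{\pi}\frac{d\theta}{r\sin^2(\theta/2)}=\frac{2\cot(\pi/r)}{\pi r}\le\frac2{\pi^2}.$$

Set $\phi_0(a)=\psi(a)\Lambda(\omega a)$. Let $E_0$ consist of the $a\in J$ for which $\omega a$ lies in the main lobe. As $\omega\to\infty$, the periodic factors in integrals average to their means. Using (12) and $18(1-4/\pi^2)-2>8$, we can fix a large multiple $\omega$ of $2\pi$ such that

$$\int_0^1\phi_0<\frac3{k^2},\qquad \operatorname{meas}E_0<\frac{41}{k^2r},\qquad \int_{E_0}\phi_0-\int_{J\setminus E_0}\phi_0-\int_0^1\phi_0>\frac8{k^2}. \tag{13}$$

Choose $s_0\in(0,1)$ so small that $\int_0^{1+s_0}\phi_0<3/k^2$ and the set $E=[0,s_0]\cup E_0$ has measure less than $41/(k^2r)$. Then choose $\lambda>0$ with $2Me^{-\lambda s_0}<1/k^2$. Let the plant, with scalar output $y$, be a minimal real realization of the impulse response

$$\phi(a)=\phi_0(a)+M\lambda e^{-\lambda a}\ge0 .$$

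It is controllable and Hurwitz, and its order is at most $(3k-2)(2r-1)+1\le n$.

*Step 4: contiguous attacks.* Put $\bar y=M+3/k^2$. For $0\le s\le s_0$,

$$\int_s^{s+1}\phi\le M+\int_0^{1+s_0}\phi_0<\bar y .$$

For $s>s_0$, the integral is at most $M+Me^{-\lambda s_0}<\bar y$, because $\psi\le M$ and $\int_s^{s+1}\Lambda(\omega a)\,da=1$. Hence $\sup_{s\ge0}\int_s^{s+1}\phi<\bar y$.

Start from rest and use $\mu=0$. At any time, all attacks except the latest ended at least $A-1$ time units earlier. Together they contribute at most $\int_{A-1}^\infty\phi$ to $|y|$. For large $A$, the output is therefore bounded by a constant smaller than $\bar y$. The state is uniformly bounded because $F$ is Hurwitz. Thus, for small $\eta>0$, all these trajectories stay in the ellipsoid

$$\mathcal C=\{x:\ y(x)^2+\eta\|x\|^2\le\bar y^2\}.$$

*Step 5: a split attack.* Take any initial state and any policy, and put $t_*=1+20/k^2$. The adversary acts at the times $t_*-a$ with $a\in E$, which form finitely many intervals. It applies the constant input $+1$ or $-1$, matching the sign of the free response of $y$ at $t_*$. Whatever input is applied at the other times, (13) and (11) give

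$$|y(x_{t_*})|\ge\int_E\phi-\int_{[0,t_*]\setminus E}\phi>\frac8{k^2}+M(1-2e^{-\lambda s_0})>M+\frac7{k^2}\ge(1+\varepsilon)\bar y .$$

The state has left $(1+\varepsilon)\mathcal C$. By Lemma 1, every certificate with $\mathcal D\subseteq(1+\varepsilon)\mathcal C$ has outage at most $\operatorname{meas}E<41/(k^2r)\le2214/(n\ell)$. ∎

Theorems 1 and 2 together solve Problem 1.

**Corollary 1.** *For $n\ge2$ and $\varepsilon\in[0,1]$,*

$$\frac{n\ell}{2214}\le\Gamma(n,\varepsilon)\le180\,n\ell .$$

*In particular, $\Gamma(n,\varepsilon)$ has order $n^2$ for $0\le\varepsilon\le e^{-n}$, and order $n(1+\ln(1/\varepsilon))$ for $e^{-n}\le\varepsilon\le1$.*

*Proof.* The upper bound follows from Theorem 1, since $n\ell$ increases with $n$. The plant of Theorem 2 has $T^*(\mathcal C)\ge1$, and this value is finite by Theorem 1. It gives the lower bound. ∎

Theorem 2 covers every $C^1$ function and every policy. A higher polynomial degree or a finer parameter search therefore cannot remove the loss.

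### Scenario II: The time outside the safe set is limited

We return to the normalization of [1], with cost $L_1\equiv1$ and budget $B>0$. A certificate now uses any $C^1$ function with $\{h\ge0\}\subseteq\mathcal C$, and constants $c,d\ge0$ with $c+d>0$ and $\{h\ge c\}\ne\emptyset$. Two of the conditions of [1, Theorem 1] read

$$\dot h\ge-\frac{c+d}{T}\ \text{ on }\{h\ge-d\}\times\mathcal U,\qquad \frac{(T+\tau)d}{c+d}\le B. \tag{14}$$

**Proposition 1.** *For all $B,T_0>0$, there are a controllable Hurwitz plant with two states and a centered ellipse $\mathcal C$ with the following properties. From rest, under $\mu=0$ and outages of length at most $T_0$, the plant spends at most $B$ time units outside $\mathcal C$ in each attack cycle. Yet (14) forces $T\le2B$.*

*Proof.* Consider $z''+z'+z=u$ with state $(z,z')$, where primes denote derivatives in the fast time $\lambda t$, with $\lambda\ge1$. The impulse response $g$ has integral one and changes sign, so $\rho=\int_0^\infty|g|>1$. Trajectories from rest satisfy $|z|\le\rho$ and $|z'|,|z''|\le M_0$ for an absolute constant $M_0$. For small $\eta>0$, let

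$$\mathcal C=\{z^2+\eta z'^2\le\rho^2-\eta\}.$$

Along these trajectories, being outside $\mathcal C$ implies $|z|>\rho-\eta_1$, where $\eta_1=\eta(1+M_0^2)$.

Consider a maximal interval on which $z>\rho-\eta_1$; the other sign is symmetric. Extend $z$ by zero to negative times. Since $z\le\rho$ everywhere, Taylor's formula gives $|z'|\le\sqrt{2M_0\eta_1}$ on the interval. Thus $z''=u-z-z'\le-(\rho-1)/2$ there for small $\eta$, and the interval has length $O(\sqrt\eta)$.

The equation also shows that $z$ has no local minimum above $1$ and no local maximum below $-1$. Between two such intervals, $|z|$ must therefore fall to $1$, which takes a time bounded below by an absolute constant. Finally, under $u=0$ we have $|z|<1$ after an absolute amount of fast time. In the original time, the cost of each cycle is consequently $O(\sqrt\eta\,(T_0+1))$, uniformly in $\lambda\ge1$. Fix $\eta$ so that it is at most $B$.

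The input $u(s)=\operatorname{sign}g(s_1-s)$ gives $z(s_1)\to\rho$ as $s_1\to\infty$, uniformly over initial states in $\mathcal C$. So for some $s_1$, every state in $\mathcal C$ can be driven out within time $s_1/\lambda$. Starting from $\{h\ge c\}$, the first condition in (14) gives $Tc/(c+d)\le s_1/\lambda$. The second gives $Td/(c+d)\le B$. Adding them and choosing $\lambda\ge s_1/B$ yields $T\le2B$. ∎

## VII. Conclusion

We compared the outage certified by the conditions of [1] with the outage that a plant can tolerate. For controllable linear plants with symmetric convex constraints and a relative margin $\varepsilon\in[0,1]$, the worst-case ratio has order $n\min\{n,1+\ln(1/\varepsilon)\}$. The loss arises because a certificate also covers split attacks, so a method that avoids it must distinguish them from contiguous attacks. With a positive time budget, the ratio is unbounded in dimension two.

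The constants have not been optimized, and Theorem 2 exhibits a gap only when $n\ell>2214$. Theorem 1 is an existence result, with no bound on the recovery time or on the complexity of the barrier function. The corresponding question for a prescribed attack cycle length is not addressed here.
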